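# A Sharp Precision Threshold for Reproducing Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precision of a fixed point classifier is often chosen by bounding its probability of disagreeing with an infinite-precision reference. We ask how many bits are needed when both systems keep learning. Consider a support vector machine (SVM) trained by stochastic gradient descent (SGD) with a small constant step size $\gamma$ on two Gaussian classes in $N$ dimensions. We show that the long-run mismatch probability has a floor of order $\gamma N$. The floor is reached with $O(\log N)$ bits per weight and persists up to $(\kappa+o(1))N$ bits per weight, where $\kappa$ is an explicit integral. Beyond this threshold the mismatch is exponentially small. The lower bound holds for every finite-state algorithm, and ordinary fixed point arithmetic attains the threshold. Reproducing a learner with $N$ weights therefore takes $(\kappa+o(1))N^2$ bits of memory. Over a lifetime of $T$ samples, the requirement is $\min\{\log_2T,\kappa N\}$ bits per weight, up to $o(N)$. The linear order of the threshold extends to well-conditioned log-concave data.

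## 1 Introduction

A device that learns from its own data stream pays in area and energy for every bit of its weight registers. Its designer typically starts from a high-precision model and shortens the words for as long as the hardware still behaves like the model. Sakr et al. [1] made this procedure analytical for an SVM trained by SGD. They bounded the *mismatch probability* between the fixed point and reference decisions in terms of the input precision $B_X$ and the classifier precision $B_F$. The bound falls by a factor of four when both gain a bit, and it was later extended to neural networks [2]. It concerns weights that have already been trained. For the update precision $B_W$, the same paper gave a separate rule, $B_W\ge B_X-\log_2\gamma$, which makes each data increment representable.

This leaves the mismatch caused by training unexamined. How does it depend on $B_W$? Does any finite precision keep it small for the whole life of the device? Could a different number format, or a different algorithm, reproduce the reference with fewer bits?

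For smooth losses these questions have simple answers. Round-off in adaptive filters is a classical subject [3]. A small SGD step on a smooth, strongly convex loss is a contraction [4], so rounding errors sum geometrically and logarithmically many bits suffice forever. Work on quantized training usually controls the objective value or the number of mistakes [5, 6]. Exact agreement is noted in [6] for the perceptron on lattice data, where nothing needs rounding.

Nonsmooth losses are known to be less stable. Bassily et al. [7] construct a loss, in dimension at least $\min\{T,\gamma^{-2}\}$, on which runs on neighboring datasets separate by $\Omega(\gamma\sqrt T)$, up to the diameter of the domain. Ahn et al. [8] show that, on worst-case nonsmooth strongly convex functions, first-order methods have a deviation that does not vanish with the size of the perturbation. These are the closest results to ours. They do not determine a word length for a given data distribution, and they do not constrain general finite-memory implementations. Long irregular transients in locally contracting systems are also known in physics as *stable chaos* [9].

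### 1.1 Contributions

We determine the precision needed to reproduce SVM-SGD on Gaussian data, including its leading constant. Below the threshold, every algorithm has a mismatch floor, and fixed point arithmetic with logarithmic precision is already within essentially a factor of two of the best possible mismatch. Above it, fixed point arithmetic agrees with the reference with high probability, uniformly in time. We also obtain the finite-lifetime requirement and an extension to non-Gaussian data.

These results concern agreement with the reference. They do not say that a low-precision learner classifies less accurately.

Section 2 describes the model, and Section 3 states the bounds. Section 4 evaluates the constants, and Section 5 concludes. Proofs are in the supplementary section.

## 2 Background

### 2.1 The SVM-SGD Algorithm

Let $(\mathbf x_n,y_n)\in\mathbb R^N\times\{\pm1\}$ be i.i.d. samples and put $\mathbf z_n=y_n\mathbf x_n$. With regularization $\lambda>0$, no bias term, and $\beta=1-\gamma\lambda$, the reference learner is

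$$\mathbf w_{n+1}=\beta\mathbf w_n+\gamma\mathbf z_n\mathbf 1\{\mathbf w_n^T\mathbf z_n\le1\},\qquad \mathbf w_0=0.\tag{1}$$

### 2.2 Finite-Precision Implementations

The *fixed point learner* starts at zero, forms $\tilde{\mathbf z}_n=y_nQ_X(\mathbf x_n)$, and updates

$$\tilde{\mathbf w}_{n+1}=Q_W\!\left(\beta\tilde{\mathbf w}_n+\gamma\tilde{\mathbf z}_n\mathbf 1\{Q_F(\tilde{\mathbf w}_n)^T\tilde{\mathbf z}_n\le1\}\right).\tag{2}$$

It predicts the sign of $Q_F(\tilde{\mathbf w}_n)^TQ_X(\mathbf x_n)$. The quantizers are uniform and saturating, with $B_X$, $B_F$ and $B_W$ bits. Any rounding rule with error at most one quantization step is allowed. Inputs have range $[-N,N]$ and weights have range $[-N/\lambda,N/\lambda]$, so the weights never overflow.

More generally, a *$B$-bit machine* has a state $S_n$ with at most $2^{NB}$ possible values. It computes a prediction $\hat y_n$ from $(S_n,\mathbf x_n)$ and its next state from $(S_n,\mathbf x_n,y_n)$. These maps are arbitrary. They read the exact inputs and may depend on time, on the data distribution, and on randomness independent of the data. The learner (2) is a $B_W$-bit machine. The mismatch probability is

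$$p_m(n)=\Pr\{\hat y_n\ne\operatorname{sgn}(\mathbf w_n^T\mathbf x_n)\}.\tag{3}$$

### 2.3 Data Model

Except in Theorem 3.3, the two classes are $\mathcal N(\pm\mu\mathbf e,I)$, where $\mu>0$ and $\mathbf e$ is a unit vector. Thus $\mathbf z\sim\mathcal N(\mu\mathbf e,I)$.

Fix $\mu$, $\lambda$, $A\ge2$ and $0<\epsilon<1/3$. Each theorem asserts that there are $\eta>0$ and $N_0$, depending only on the fixed parameters, such that its conclusion holds whenever

$$N\ge N_0,\qquad N^{-A}\le\gamma\le\eta/N.\tag{4}$$

Since $\|\mathbf x\|^2\approx N$, the upper limit says that one update changes the current sample's score by at most a small constant. We write $L=\lceil N^2/\gamma\rceil$, which is polynomial in $N$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The optimal weight vector is $\mathbf w^*=\mathbf e/\theta$, where $\theta>0$ is the unique solution of

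$$\lambda/\theta=\mu\Phi(\theta-\mu)-\varphi(\theta-\mu).\tag{5}$$

This is the stationarity condition $\lambda\mathbf w^*=\mathbb E[\mathbf z\mathbf 1\{\mathbf w^{*T}\mathbf z\le1\}]$. The density of the score $\mathbf w^{*T}\mathbf z$ at the margin is $f=\theta\varphi(\theta-\mu)$.

## 3 Precision Analysis

Two copies of (1) approach each other while their margin tests agree. Each disagreement pushes them apart in a nearly fresh direction, which causes more disagreements. The two effects balance at a distance $r_*\gamma N$, and the copies then merge only through an event of probability about $2^{-\kappa N}$. Finite precision triggers new separations at a rate of about $2^{-B}$. The threshold is the point at which these rates cross.

To define the constants, put $\nu=\sqrt{2/\pi}\,f/\lambda$ and

$$M(k)=1+\sqrt{2\pi}\,ke^{k^2/2}\Phi(k),\qquad \rho(k)=\frac{k}{2\,[\ln M(k)-\ln(1-k/\nu)]},\quad 0<k<\nu.\tag{6}$$

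Here $M$ is the moment generating function of the Rayleigh law. The bracket is strictly convex and vanishes at zero. Hence $\rho$ decreases strictly from $r_*=(\sqrt{2\pi}+2/\nu)^{-1}$ to $0$. Set

$$K=\int_0^\nu\rho(k)\,dk,\qquad \kappa=\frac K{\ln2},\qquad p_*=\sqrt{2/\pi}\;\theta\varphi(\mu)\,r_*.\tag{7}$$

### 3.1 Analysis of arbitrary implementations

**Theorem 3.1** (Mismatch Floor).
*Every $B$-bit machine with $0\le B\le(\kappa-\epsilon)N$ satisfies*

$$p_m(n)\ge\frac{1-\epsilon}{2}\,p_*\gamma N\qquad\text{for all }n\ge6L\,2^B.\tag{8}$$

■

For $\gamma=\eta/N$, the floor is a constant independent of both dimension and precision. The proof constructs a second weight sequence that has the same joint law with the machine's state at each time. An exponential drift inequality keeps the two sequences apart, and the machine cannot agree with both.

### 3.2 Analysis of the fixed point learner

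**Theorem 3.2** (Fixed Point Bound).
*Let $B\le AN$, let $B_X,B_F,B_W\ge B$, and put $\omega=N^32^{-B}/\gamma$. For all $n\ge4L$, the learner (2) satisfies*

$$p_m(n)\le\min\left\{Cn\omega,\quad(1+\epsilon)p_*\gamma N+CL\omega,\quad2^{(\kappa+\epsilon)N-B}\right\},\tag{9}$$

*where $C$ depends only on the fixed parameters.*

■

The first bound controls the first disagreement. The second shows that the floor is reached with $O(\log N)$ bits. The third is proved by a submartingale estimate of the probability that separated learners merge again.

**Corollary 3.2.1** (Precision and Lifetime).
*Let $A\ge\kappa+2$ and choose a target $p_t\in[N^{-A},\,p_*\gamma N/3]$. Let $B^*(T)$ be the least $B$ for which some $B$-bit machine has $p_m(n)\le p_t$ for all $4L\le n\le T$. Then*

$$\begin{aligned}B^*(T)&=\log_2T+O(\log N)&&\text{if }4L\le T\le2^{(\kappa-\epsilon)N},\\ |B^*(T)-\kappa N|&\le2\epsilon N&&\text{if }2^{(\kappa-\epsilon)N}<T\le\infty.\end{aligned}\tag{10}$$

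*The fixed point learner attains both upper bounds.*

■

Indeed, (8) excludes every $B\le\min\{\log_2(T/6L),(\kappa-\epsilon)N\}$. The first and third terms of (9) give the upper bounds. Each doubling of the lifetime therefore costs one bit, within an overall $O(\log N)$, until the threshold is reached.

### 3.3 Analysis for non-Gaussian data

The Gaussian assumption determines the constants. The orders of magnitude hold more widely.

**Theorem 3.3.**
*Fix $\alpha\in(0,1]$. Suppose $\mathbf z$ has density $e^{-V}$, with $V\in C^2$, $\alpha I\preceq\nabla^2V\preceq\alpha^{-1}I$, and $\alpha\le\|\mathbb E\mathbf z\|\le\alpha^{-1}$. There are positive constants $\kappa_\pm,p_\pm$, depending only on $\alpha$ and $\lambda$, such that Theorem 3.1 holds with $(\kappa_-,p_-)$ and Theorem 3.2 holds with $(\kappa_+,p_+)$ in place of $(\kappa,p_*)$.*

■

## 4 Numerical Illustration

This section evaluates the formulas. It reports no simulations, and the proofs do not give practical values for $N_0$ and $\eta$.

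### 4.1 Threshold and Mismatch Floor

For $\mu=\lambda=1$, equations (5)–(7) give

$$\theta\approx1.87,\qquad \nu\approx0.41,\qquad r_*\approx0.135,\qquad \kappa\approx0.06,\qquad p_*\approx0.05.$$

The leading term is thus about 60 bits per weight for every thousand features.

Weaker regularization raises the threshold without bound. As $\lambda\to0$, the solution $\theta$ tends to a positive finite limit, so $\nu=\Theta(1/\lambda)$. We have $\rho(k)\le\min\{1,1/k\}$ throughout, and $\rho(k)=1/k+O(k^{-3}\ln2k)$ on $[1,\nu/2]$. Therefore $\kappa=\log_2(1/\lambda)+O(1)$.

### 4.2 Energy Consumption

In the architectural model of [1], dynamic energy per sample is proportional to a full-adder count of order $N(B_X+B_F+B_W+\log_2(1/\gamma))$. In that model, reaching the floor costs $O(N\log N)$. Staying a constant factor below it indefinitely costs $\Theta(N^2)$. Intermediate precisions postpone the onset of the floor but do not remove it.

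## 5 Conclusion

For SVM-SGD with a constant step size, lasting agreement with an infinite-precision reference requires a word length linear in the dimension. For Gaussian classes, the leading constant is the same for ordinary rounding and for the best finite-state algorithm. A mismatch target below the floor should therefore be specified together with a lifetime. Our proofs use a continuous input distribution and a constant step size. Finite datasets and decreasing step sizes remain open.

## 6 Supplementary Section

### 6.1 Preliminary Lemmas

Positive constants $c,C$ depend only on the fixed parameters. Put $J=A+K+1$. We choose a small radius $\delta$, then a small $\eta$, then a large $N_0$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly with $\max\{\delta,\eta,1/N\}$. Note that $\beta^L\le e^{-\lambda N^2}$.

Let $\mathcal W$ be the ball of radius $\delta$ about $\mathbf w^*$. A pair $(\mathbf w,\mathbf w')$ is *regular* if both vectors lie in $\mathcal W$. A superscript $+$ denotes one step of (1), using the same sample for both vectors. A subscript $\perp$ denotes projection orthogonal to $\mathbf e$. Write

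$$\mathbf z=s\mathbf e+\mathbf g,\quad \mathbf g=\mathbf z_\perp,\qquad \mathbf D=\frac{\mathbf w-\mathbf w'}\gamma,\qquad R=\|\mathbf D_\perp\|,\qquad U=\theta\,\mathbf e^T\mathbf D.$$

Let $G$ be the component of $\mathbf g$ along $\mathbf D_\perp$, or along any unit vector of $\mathbf e^\perp$ if $R=0$. Put $\ell=U+RG$ and $\sigma=\mathbf 1\{\mathbf w^T\mathbf z\le1\}-\mathbf 1\{\mathbf w'^T\mathbf z\le1\}$. Then $\sigma\mathbf D^T\mathbf z\le0$, and

$$\mathbf D^+=\beta\mathbf D+\sigma\mathbf z,\qquad (R^+)^2=\beta^2R^2+2\beta\sigma RG+\sigma^2\|\mathbf g\|^2,\qquad R^+\ge\beta R-|G|.\tag{11}$$

**Lemma 6.1.** *Run (1) from any $\|\mathbf w_0\|\le N^2$. For $n\ge L$ and every Borel set $\mathcal A\subset\mathbf e^\perp$,*

$$\Pr\{\mathbf w_n\notin\mathcal W\}\le e^{-JN},\qquad \Pr\{\mathbf w_{n\perp}\in\mathcal A\}\le C^N\gamma^{1-N}\operatorname{vol}(\mathcal A)+e^{-JN}.$$

*Proof.* Put $\mathbf d=\mathbf w-\mathbf w^*$ and $\boldsymbol\xi(\mathbf w)=\mathbf z\mathbf 1\{\mathbf w^T\mathbf z\le1\}-\lambda\mathbf w^*$. Then $\mathbf d^+=\beta\mathbf d+\gamma\boldsymbol\xi(\mathbf w)$ and $\mathbf d^T\boldsymbol\xi(\mathbf w)\le\mathbf d^T\boldsymbol\xi(\mathbf w^*)$. The latter variable is centered and sub-Gaussian with scale $C\|\mathbf d\|$. Also, $\mathbb Ee^{t\|\boldsymbol\xi(\mathbf w)\|^2}\le e^{CtN}$ for $0\le t\le c$.

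For $X=t\|\mathbf d\|^2/\gamma$ with a small constant $t$, Cauchy–Schwarz gives

$$\mathbb Ee^{X^+}\le\exp\{(\beta^2+Ct\gamma)X+C\gamma N\}\le\exp\{\beta X+C\gamma N\}.$$

By Jensen's inequality and induction, $\ln\mathbb Ee^{X_n}\le\beta^nX_0+CN$. Thus $\Pr\{\mathbf w_n\notin\mathcal W\}\le\exp(CN-t\delta^2/\gamma)$, which is at most $e^{-JN}$ for small $\eta$.

For the second claim, each step has indicator equal to one with conditional probability at least $\Phi(-\mu)$. Except with probability $e^{-JN}$, this happens during the last $\lfloor1/(\gamma\lambda)\rfloor$ steps. If it last happens at time $j$, then

$$\mathbf w_{n\perp}=\beta^{n-j-1}(\beta\mathbf w_{j\perp}+\gamma\mathbf g_j).$$

For each such $j$, the right side has unconditional density at most $(C/\gamma)^{N-1}$. A union bound over $j$ finishes the proof. ■

**Lemma 6.2.** *For a regular pair and $j=\pm1$,*

$$\big\|\Pr\{\sigma=j\mid\mathbf g\}-\gamma f\,(-j\ell)_+\big\|_{L^2}\le C\delta\gamma\|\mathbf D\|.\tag{12}$$

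*In particular, $\Pr\{\sigma\ne0\}\le C\gamma\|\mathbf D\|$. Moreover,*

$$\Pr\{\operatorname{sgn}\mathbf w^T\mathbf x\ne\operatorname{sgn}\mathbf w'^T\mathbf x\}=\gamma\,\frac{p_*}{r_*}\,R+O(\delta\gamma\|\mathbf D\|).\tag{13}$$

*These constants depend only on $\mu$ and $\lambda$.*

*Proof.* Let $a=\mathbf e^T\mathbf w$ and $\tau=(1-\mathbf w_\perp^T\mathbf g)/a$, and define $\tau'$ likewise. Then $\sigma=1$ exactly when $\tau'<s\le\tau$, and $\sigma=-1$ exactly when $\tau<s\le\tau'$. Both $\tau-\theta$ and $\tau'-\theta$ are Gaussian with mean and standard deviation $O(\delta)$. Furthermore,

$$\tau-\tau'=-\frac\gamma a\,(\tau'\mathbf e^T\mathbf D+RG),$$

which differs from $-\gamma\theta\ell$ by $O(\delta\gamma\|\mathbf D\|)$ in $L^4$. The variable $s$ is independent of $\mathbf g$. Between the two thresholds, its density is within $|\tau-\theta|+|\tau'-\theta|$ of $\varphi(\theta-\mu)$. Hölder's inequality gives (12).

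For (13), repeat the argument with $\tau=-\mathbf w_\perp^T\mathbf g/a$. The thresholds are now near zero, the density is near $\varphi(\mu)$, and the leading term of their difference is $-\gamma\theta RG$. ■

We will use repeatedly that $|s-\theta|\le|\tau-\theta|+|\tau'-\theta|$ on $\{\sigma\ne0\}$.

**Lemma 6.3.** *Consider a sequence of random pairs, each independent of the next sample. Suppose that at each of $3L$ consecutive steps, except with probability $\gamma^3$, the pair is regular and is updated by (1). Let $\bar{\mathbb E}$ denote expectation restricted to the event that the current pair is regular. At the end of these steps,*

$$\bar{\mathbb E}\|\mathbf D\|^2\le CN^2,\qquad \bar{\mathbb E}U^2\le C\delta N^2,\qquad \bar{\mathbb E}R^2\le(r_*^2+C\sqrt\delta)N^2.$$

*Proof.* Fix a regular pair. By (12) and Cauchy–Schwarz, $\mathbb E[\sigma s]=-\gamma f\theta U$ and $\mathbb E[\sigma G]=-\gamma fR$, each up to $O(\delta\gamma\|\mathbf D\|)$. Likewise $\mathbb E[\sigma^2s^2]\le C\gamma\|\mathbf D\|$. Since $\mathbb E[|G|\|\mathbf g\|^2]=\sqrt{2/\pi}\,N$,

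$$\mathbb E[\sigma^2\|\mathbf g\|^2]\le\gamma fN(\sqrt{2/\pi}\,R+|U|)+C\delta\gamma N\|\mathbf D\|.$$

Substitute in (11), using $\sqrt{2/\pi}\,f=2(\lambda+f)r_*$ and $2r_*NR\le R^2+r_*^2N^2$. This gives

$$\begin{aligned}
\mathbb E\|\mathbf D^+\|^2&\le(1-\gamma\lambda/2)\|\mathbf D\|^2+C\gamma N^2,\\
\mathbb E(U^+)^2&\le(1-\gamma\lambda)U^2+C\gamma\delta(\|\mathbf D\|^2+N^2),\\
\mathbb E(R^+)^2&\le R^2-\gamma(\lambda+f)(R^2-r_*^2N^2)+C\gamma\big(N|U|+\delta\|\mathbf D\|^2+\delta N^2\big).
\end{aligned}$$

Regular pairs have $\|\mathbf D\|\le2\delta/\gamma$, so exceptional events add at most $C\delta^2\gamma$ per step to each restricted expectation. Iterating the first inequality proves the first bound from step $L$ onward. The second then follows from step $2L$ onward, and the third at step $3L$. ■

The next lemma uses exponential test functions, as in Freidlin–Wentzell theory [11]. Let $k_*$ be the inverse of $\rho$, extended continuously by $k_*(0)=\nu$ and $k_*=0$ on $[r_*,\infty)$. Thus $\int_0^\infty k_*=K$. For a slope function $k(\cdot)$ and a constant $b\ge0$, define

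$$F(\mathbf D)=\exp\left\{-\int_0^Rk(t/N)\,dt-\frac{bU^2}{2N}\right\}.\tag{14}$$

**Lemma 6.4.** *The following hold for regular pairs, with the displayed parameters fixed before $\delta$ is chosen.*

*(a) Let $0<\zeta<1$, $0<r_1<r_*$, $k(r)=\zeta k_*(\min\{r,r_1\})$ and $b=0$. If $R\le r_1N$, then $\mathbb EF(\mathbf D^+)\le(1-c\gamma R)F(\mathbf D)$.*

*(b) Let $\epsilon_1,r_0\in(0,1)$ and $k=k_*+\epsilon_1$. There is $v_0\in(0,r_0]$ such that, for any fixed $b\ge0$, we have $\mathbb EF(\mathbf D^+)\ge(1+c\gamma N)F(\mathbf D)$ whenever $r_0N\le R\le2N$ and $|U|\le v_0N$.*

*Proof.* Write $r=R/N$, $k=k(r)$ and $q=b\theta^2U/N$. Interpret $e^{-k/(2r)}$ as zero at $r=0$. We first show that, in both cases,

$$\frac{\mathbb EF(\mathbf D^+)}{F(\mathbf D)}=1+\gamma H+o(1)\gamma\|\mathbf D\|,\tag{15}$$

where

$$H=\lambda\left(kR+\frac{bU^2}N\right)+f\,\mathbb E\left[|\ell|\left(e^{-k/(2r)+\operatorname{sgn}(\ell)(kG+q)}-1\right)\right].$$

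The event $\sigma=0$ has probability $1-O(\delta)$. On it, the logarithm of the ratio of test functions is $(1+o(1))\gamma\lambda(kR+bU^2/N)=O(\eta)$. This gives the first term of $H$.

For $j=\pm1$, consider

$$Y_j(\mathbf g)=\sup_{s\text{ between }\tau,\tau'}\left|\frac{F(\beta\mathbf D+j\mathbf z)}{F(\mathbf D)}-e^{-k/(2r)-j(kG+q)}\right|.$$

By (11), both terms inside the absolute value are at most $e^{C(1+|G|+|s|)}$. Hence $Y_j$ is bounded in $L^4$.

Take any sequence of instances with $\delta,\eta,1/N\to0$, and pass to a subsequence on which $r\to r_\infty$. We have $\|\mathbf g\|^2/N\to1$ and $\tau,\tau'\to\theta$ in probability, while $(1-\beta)R\to0$. So, for the step $\mathbf D^+=\beta\mathbf D+j\mathbf z$,

$$R^+-R-jG\to\frac1{2r_\infty}\in(0,\infty],\qquad \frac{b\,((U^+)^2-U^2)}{2N}-jq\to0$$

in probability, uniformly over the indicated $s$. The slope is continuous and bounded away from zero, so $Y_j\to0$ in probability. Together with the $L^4$ bound, this proves $\|Y_j\|_{L^2}=o(1)$ uniformly. Now (12) and Cauchy–Schwarz give (15).

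Put $\Psi(t)=\mathbb E(t+RG)_+$ and $\chi=e^{k^2/2-k/(2r)}$. Shifting the Gaussian variable yields

$$H=\lambda\left(kR+\frac{bU^2}N\right)+f\Big[\chi\big(e^q\Psi(kR+U)+e^{-q}\Psi(kR-U)\big)-\Psi(U)-\Psi(-U)\Big].\tag{16}$$

At $U=0$ this equals

$$H_0=\lambda\nu R\left[e^{-k/(2r)}M(k)-(1-k/\nu)\right].\tag{17}$$

By (6), the bracket is negative for $0<k<k_*(r)$ and positive for $k>k_*(r)$.

In case (a), compactness gives $H_0\le-cR$. Since $M(k)\ge e^{k^2/2}$, we also have $\chi<1-k/\nu\le1-c$. The second difference

$$\Gamma(t)=\Psi(t+U)+\Psi(t-U)-2\Psi(t)=\mathbb E\big(|U|-|t+RG|\big)_+$$

is largest at $t=0$, because a centered interval has the greatest Gaussian mass among its translates. Therefore

$$H=H_0+f[\chi\Gamma(kR)-\Gamma(0)]\le-cR-c(|U|-R)_+\le-c'\|\mathbf D\|.$$

In case (b), $H_0\ge cN$. The numbers $q$ and $U$ have the same sign, and $\Psi$ is increasing and convex. Hence $e^q\Psi(kR+U)+e^{-q}\Psi(kR-U)\ge2\Psi(kR)$. Also, $\Psi(U)+\Psi(-U)\le2\Psi(0)+|U|$. Thus $H\ge H_0-f|U|\ge cN/2$ for a small $v_0$ independent of $b$. Both conclusions now follow from (15). ■

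### 6.2 Proof of Theorem 3.1

Condition on the machine's randomness, so that its maps are deterministic. We may assume $\epsilon\le\kappa$. Let $h$ be the test function of Lemma 6.4(a), with parameters chosen so that

$$r_1\ge(1-\epsilon/4)r_*,\qquad K_1:=\int_0^{r_1}k\ge(\kappa-\epsilon/2)\ln2.$$

For $R>r_1N$, the last inequality in (11) gives $h(\mathbf D^+)\le Ce^{\nu|G|}e^{-K_1N}$. Hence every regular pair satisfies

$$\mathbb Eh(\mathbf D^+)\le\big(1-c\gamma\min\{R,1\}\big)h(\mathbf D)+Ce^{-K_1N}.\tag{18}$$

**Step 1: a second weight sequence.** We adapt the familiar device of drawing a second sample from a posterior. Let $R_0=c_12^{-B}$ for a small constant $c_1$, and start with $\mathbf w'_L=\mathbf w_L$.

At each later time $n$, apply (1) to $\mathbf w'_{n-1}$ to obtain a candidate $\mathbf w''_n$. Let $E_n$ be the event that the pair $(\mathbf w_n,\mathbf w''_n)$ has $R<R_0$. Off $E_n$, set $\mathbf w'_n=\mathbf w''_n$. On $E_n$, use fresh randomness to draw $\mathbf w'_n$ from the conditional law of $\mathbf w''_n$ given $E_n$ and $S_n$.

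Redrawing preserves the joint law with $S_n$. By induction, $(\mathbf w'_n,S_n)$ has the same law as $(\mathbf w_n,S_n)$, and the whole triple is independent of the samples from time $n$ onward. By Lemma 6.1, the pair is regular except with probability $2e^{-JN}$.

**Step 2: finite memory forces a small separation.** The event $R_n<R_0$ can occur only on $E_n$. Given $E_n$ and $S_n=i$, the two weight vectors are independent. Choose a ball $\mathcal B_i\subset\mathbf e^\perp$ of radius $\gamma R_0$ whose conditional probability of containing $\mathbf w'_{n\perp}$ is at least half the supremum over such balls. Summing over $i$ and using Lemma 6.1, for $n>L$,

$$\Pr\{R_n<R_0\}\le2\Pr\Big\{\mathbf w'_{n\perp}\in\bigcup_i\mathcal B_i\Big\}\le2C^N2^{NB}(2R_0)^{N-1}+2e^{-JN}\le4e^{-JN}.\tag{19}$$

The last inequality holds for small $c_1$ because $B\le\kappa N$.

**Step 3: the separation grows.** Write $h_n=h(\mathbf D_n)\le1$. Since $h$ decreases in $R$, redrawing can increase it only on the event in (19). Thus, for $n>L$,

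$$\mathbb Eh_{n+1}\le(1-c\gamma R_0)\,\mathbb Eh_n+Ce^{-K_1N}.$$

For $n\ge n_1=L+\lceil L2^B\rceil$, it follows that

$$\mathbb Eh_n\le e^{-cN^2}+C\gamma^{-1}2^Be^{-K_1N}\le2^{-\epsilon N/3}.$$

We have $h\ge e^{-\nu}$ when $R<1$. Markov's inequality, together with (18) for the candidate pair, gives

$$\Pr\{R_n<1\}+\Pr(E_{n+1})\le C2^{-\epsilon N/3}\qquad(n\ge n_1).\tag{20}$$

Choose a constant $t\in(0,1)$ with $tK_1\le(\epsilon/3)\ln2$. Apply Jensen's inequality and subadditivity of $x^t$ to (18), and use (20). This gives

$$\mathbb Eh_{n+1}^t\le(1-c\gamma)\,\mathbb Eh_n^t+Ce^{-tK_1N}\qquad(n\ge n_1).$$

After $L$ further steps, $\mathbb Eh_n^t\le C\gamma^{-1}e^{-tK_1N}$. When $R\le(1-\epsilon/2)r_*N$, we have $h\ge e^{-(K_1-c)N}$. Therefore

$$\Pr\{R_n\le(1-\epsilon/2)r_*N\}\le e^{-cN}.$$

**Step 4: mismatch.** Let $n\ge6L2^B\ge n_1+3L$. By (20), Lemma 6.3 applies and gives $\bar{\mathbb E}\|\mathbf D_n\|\le CN$. By (13), the two weight vectors predict different labels with probability at least $(1-\epsilon)p_*\gamma N$, provided $\delta$ is small. On that event the machine disagrees with one of them. Its probability of disagreeing with each is $p_m(n)$, which proves (8). ■

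### 6.3 Proof of Theorem 3.2

We first bound the probability that two exact runs merge.

**Lemma 6.5.** *Run (1) on the same samples from two vectors of norm at most $N^2$. With probability at least $\pi_0=2^{-(\kappa+\epsilon/2)N}$, their distance at time $6L$ is at most $e^{-\lambda N^2}$.*

*Proof.* Use Lemma 6.4(b) with $\epsilon_1=\epsilon/10$, a small $r_0$ specified below, and $bv_0^2/2=K+2\epsilon_1$. Since $r_*^2<1/(2\pi)$, Lemmas 6.1 and 6.3 and Markov's inequality show the following. At time $4L$, with probability at least $1/2$, the pair is regular, $R\le N$ and $bU^2\le\epsilon_1N^2$. The test function then has value $F_0\ge e^{-(K+3\epsilon_1/2)N}$.

From such a pair, run for at most $L$ steps. Stop when the pair is irregular, or $R\notin(r_0N,2N)$, or $|U|\ge v_0N$. If $j$ counts these steps, the stopped process $(1+c\gamma N)^{-j}F$ is a submartingale. We always have $F\le1$, and $F\le e^{-(K+2\epsilon_1)N}$ if $R\ge2N$ or $|U|\ge v_0N$. Consequently, the probability of stopping at a pair that is irregular or has $R,|U|\le r_0N$ is at least

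$$F_0-e^{-(K+2\epsilon_1)N}-(1+c\gamma N)^{-L}\ge F_0/2.$$

From a regular pair with $R,|U|\le r_0N$, we sum the probabilities of a first disagreement. An argument of this type is used for ReLU gates in [10]. After $j$ consecutive agreements, and while the pair remains regular, the next disagreement has probability at most $C_0\gamma\beta^jr_0N\le1/2$. Here $C_0$ depends only on $\mu$ and $\lambda$. Thus, with probability at least

$$\prod_{j\ge0}(1-C_0\gamma\beta^jr_0N)\ge e^{-2C_0r_0N/\lambda}\ge e^{-\epsilon_1N},$$

there is no disagreement until time $6L$ or until the pair becomes irregular. The last inequality fixes $r_0$.

If the pair stays regular, at least $L$ agreements reduce its distance to $2\delta\beta^L\le e^{-\lambda N^2}$. Subtracting the total probability of irregularity during $[4L,6L]$ leaves

$$\tfrac14e^{-(K+5\epsilon_1/2)N}-(4L+2)e^{-JN}\ge\pi_0.\qquad■$$

**One step of rounding.** Put $\Delta=C_1N^{3/2}2^{-B}/\gamma$ with $C_1$ large. Suppose an exact run $\mathbf w'$ satisfies $\|\tilde{\mathbf w}-\mathbf w'\|\le\Delta'$, where $\Delta'\in\{\Delta,2\Delta\}$.

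Since $B\le AN$, the input saturates with probability at most $\omega$. Otherwise $\|\mathbf z\|\le N^{3/2}$, and each quantization error has norm at most $CN^{3/2}2^{-B}$. As $\|Q_F(\tilde{\mathbf w})\|\le N^{3/2}/\lambda$, the two scores differ by at most $C\omega$.

Every unit projection of $\mathbf z$ has density at most $Ce^{-ct^2}$ at $t$. By scaling, the density of $\mathbf w'^T\mathbf z$ on $[1/2,3/2]$ is bounded uniformly in $\mathbf w'$. The margin tests therefore agree except with probability $C\omega$. When they agree, the new distance is at most

$$\beta\Delta'+CN^{3/2}2^{-B}\le\Delta'.$$

So distance at most $\Delta'$ is preserved for $j$ steps except with probability $Cj\omega$. If also $\mathbf w'\in\mathcal W$, the score density is bounded near zero, and the predictions differ with probability at most $C\omega$. Below we absorb $e^{-JN}$ into $\omega$.

**First bound.** Apply this estimate from time zero with $\mathbf w'=\mathbf w$. Lemma 6.1 then gives $p_m(n)\le Cn\omega$.

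**Second bound.** Start an exact run $\mathbf w'$ from $\tilde{\mathbf w}_{n-4L}$, whose norm is at most $N^2$. At time $n$, its prediction agrees with the fixed point prediction except with probability $CL\omega$. Lemmas 6.1 and 6.3 apply to $(\mathbf w,\mathbf w')$. By (13), these two runs disagree with probability at most $(p_*+C\sqrt\delta)\gamma N+2e^{-JN}$.

**Third bound.** Let $u_j=\Pr\{\|\tilde{\mathbf w}_{6Lj}-\mathbf w_{6Lj}\|>2\Delta\}$, so that $u_0=0$. If the distance is at most $2\Delta$ at the start of a block of $6L$ steps, it remains so except with probability $CL\omega$.

Otherwise, start an exact run from the fixed point weights. Except with probability $CL\omega$, it stays within $\Delta$ of the fixed point learner throughout the block. The reference starts the block with norm at most $N^2$ except with probability $e^{-JN}$. In that case, by Lemma 6.5, the new run ends within $e^{-\lambda N^2}\le\Delta$ of the reference with conditional probability at least $\pi_0$. Hence

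$$u_{j+1}\le(1-\pi_0)u_j+CL\omega,$$

and so $u_j\le CL\omega/\pi_0$. Applying the rounding estimate to the final partial block gives $p_m(n)\le CL\omega/\pi_0\le2^{(\kappa+\epsilon)N-B}$. ■

### 6.4 Proof of Theorem 3.3

We use the following standard properties of strongly log-concave laws (see [12]). The lower Hessian bound is inherited by marginals and by conditionals on affine subspaces. It implies the Poincaré inequality and Gaussian concentration with constant $1/\alpha$. The upper Hessian bound is also inherited, by differentiation under the integral, and it bounds a $d$-dimensional density by $C^d$. Since the mean is bounded, marginals of dimension at most two have densities between $ce^{-C\|\mathbf t\|^2}$ and $Ce^{-c\|\mathbf t\|^2}$. Constants in this section depend only on $\alpha$ and $\lambda$.

Let $\mathbf w^*$ minimize $\frac\lambda2\|\mathbf w\|^2+\mathbb E(1-\mathbf w^T\mathbf z)_+$. Then $\|\mathbf w^*\|\le\sqrt{2/\lambda}$. Stationarity and Cauchy–Schwarz give

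$$\|\lambda\mathbf w^*-\mathbb E\mathbf z\|\le C\Pr\{\mathbf w^{*T}\mathbf z>1\}^{1/2}\le C\|\mathbf w^*\|,$$

so $\|\mathbf w^*\|\ge c$. Take $\mathbf e=\mathbf w^*/\|\mathbf w^*\|$. Lemma 6.1, for any fixed $J$, and the rounding estimate use only stationarity, the density and concentration bounds above, and $\Pr\{\mathbf w^T\mathbf z\le1\}\ge c$. They therefore remain valid.

**Disagreement probabilities.** For a regular pair of distinct vectors, choose coordinates in a plane containing both, so that $\mathbf w=(a,0)$ and $\mathbf w'=(a',a'')$. Let $\mathbf t$ be the projection of $\mathbf z$ on this plane. Then $\sigma\ne0$ exactly when $t_1$ lies between $1/a$ and $(1-a''t_2)/a'$. Integrating the density bounds over this region gives

$$c\gamma\|\mathbf D\|\le\Pr\{\sigma\ne0\}\le C\gamma\|\mathbf D\|,\qquad \mathbb E[e^{c\|\mathbf t\|^2}\mid\sigma\ne0]\le C.\tag{21}$$

The same calculation at threshold zero shows that the predictions differ with probability between $c|a''|$ and $C|a''|$. Here $|a''|=\gamma R+O(\delta\gamma\|\mathbf D\|)$. This replaces (13).

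**The sample at a disagreement.** Let $\mathbf z'$ be the component of $\mathbf z$ orthogonal to the plane. For every unit vector $\mathbf u$,

$$\big|\partial_{t_i}\mathbb E[\mathbf u^T\mathbf z'\mid\mathbf t]\big|=\big|\operatorname{Cov}(\mathbf u^T\mathbf z',\partial_{t_i}V\mid\mathbf t)\big|\le\alpha^{-2}$$

by the Poincaré inequality. Thus $\|\mathbb E[\mathbf z'\mid\mathbf t]\|\le C(1+\|\mathbf t\|)$. Conditional concentration and (21) now give

$$\mathbb E[\|\mathbf z\|^2\mid\sigma\ne0]\le CN,\qquad \mathbb E[e^{|\mathbf u^T\mathbf z|}\mid\sigma\ne0]\le C.$$

The first estimate, with (11) and (21), proves the first bound of Lemma 6.3. The conditional density bound and the volume of a Euclidean ball give $\Pr\{\|\mathbf z'\|^2\le cN\mid\mathbf t\}\le e^{-N}$ for small $c$. Since $\|\mathbf g\|^2=\|\mathbf z\|^2-s^2$, we have $\|\mathbf g\|^2\ge cN/2$ with probability $1-o(1)$ given $\sigma\ne0$.

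**Lower bound.** Take $h=e^{-kR}$ with a small constant $k\le1/2$, and suppose $R\le r_1N$. By (11), given $\sigma\ne0$, the ratio $h^+/h$ is bounded in $L^2$ and tends to zero in probability as $r_1\to0$ and $N\to\infty$. Choose $r_1$ so that its conditional mean is at most $1/2$. Then

$$\mathbb Eh^+/h\le1+2k\gamma\lambda R-\tfrac12\Pr\{\sigma\ne0\}\le1-c\gamma R.$$

For $R>r_1N$, (11) again gives $\mathbb Eh^+\le Ce^{-kr_1N}$. This establishes (18) with $K_1=kr_1$. Steps 1–3 of Section 6.2 now apply with $\kappa_-=K_1/\ln2$ and give $R_n\ge r_1N/2$ with probability $1-e^{-\Omega(N)}$. Step 4, with the replacement for (13), gives $p_m(n)\ge p_-\gamma N$.

**Upper bound.** At time $4L$, with probability at least $1/2$, a pair of exact runs is regular and has $\|\mathbf D\|\le CN$. By (21), the product estimate at the end of Lemma 6.5 applies directly from this pair. For $J$ large enough, it gives merging probability at least $2^{-\kappa_+N}$ for a constant $\kappa_+$. The moment bound and the replacement for (13) bound the prediction disagreement of the two runs by $p_+\gamma N$. The three comparisons in Section 6.3 then prove (9) with these constants. ■
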